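# CRITICAL RANGES OF DEPENDENCE FOR THE DEPENDENT WILD BOOTSTRAP OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how fast the range $m=n^\mu$ may grow if the Gaussian dependent wild bootstrap is to be consistent uniformly over all stationary $m$-dependent sequences with a continuous marginal distribution. The critical exponent is $1/3$ for the Kolmogorov-Smirnov statistic and $1/5$ for a sample quantile at which the density is positive and Lipschitz. Below these values, a suitably tuned bootstrap is uniformly consistent without any assumption on the limit variance. Above them, no estimator of the sampling distribution is. We also find the critical exponents for the tuning parameter. The result for quantiles rests on the construction of $m$-dependent binary sequences with long-run variance $m^{-3+o(1)}$, far below what block factors of the same range allow.

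## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be observations from a stationary process with cumulative distribution function (cdf) $F$, let $F_n$ be their empirical cdf, and let $G_n=\sqrt n(F_n-F)$. Doukhan, Lang, Leucht and Neumann (2015) adapted the dependent wild bootstrap of Shao (2010) to $G_n$. They proved consistency when the $\beta$-mixing coefficients satisfy $\sum r^2\beta(r)<\infty$ and the tuning parameter satisfies only $l\to\infty$ and $l/n\to0$. For non-degenerate limits, they deduced the validity of Kolmogorov-Smirnov tests and of confidence intervals for quantiles.

These results concern one fixed process. So do the multiplier theorems of Bücher and Kojadinovic (2016) and the block bootstrap results for quantiles of Sharipov and Wendler (2013) and Kuffner, Lee and Young (2017). We ask how far the conclusions can be made uniform, in the sense of Romano and Shaikh (2012), when the range of dependence grows with $n$. In other words, how large must $n$ and $l$ be if the data are only known to be $m$-dependent?

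Central limit theorems with growing $m$ are due to Berk (1973), Romano and Wolf (2000) and Janson (2021). Their conditions involve the variance of the sum. If the long-run variance of bounded summands stays away from zero, Janson's theorem allows $m=o(\sqrt n)$. Janson (2015) characterized when that variance vanishes, but not how small a positive value can be. For indicator variables, we show that this smallest value decides the bootstrap problem, and we determine it up to a logarithmic factor.

On the scale of powers of $n$, the answer is as follows. The Kolmogorov-Smirnov statistic requires $n\gg m^3$, and a regular quantile requires $n\gg m^5$. No other estimator of the sampling distribution needs less. The tuning parameter must also be much larger than $m$. For quantiles, it must exceed $m^3$ with smooth Gaussian multipliers and $m^5$ with autoregressive ones. We do not decide the boundary cases.

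Section 2 contains the variance bounds and the extremal processes. The main results are in Section 3, and Section 4 discusses their consequences. All proofs are in Section 5.

## 2. ASSUMPTIONS, EXTREMAL PROCESSES

Fix $q\in(0,1)$ and $C_0\ge 2/\min\{q,1-q\}$, and put $t_q=F^{-1}(q)$. We use the following conditions, the second for quantiles only.

(A1) $(X_t)_{t\in\mathbb Z}$ is strictly stationary, $F$ is continuous, and $(X_t)_{t\le0}$ is independent of $(X_t)_{t>m}$, where $m\ge1$.

(A2) For $|x-t_q|\le1/C_0$, the derivative $F'(x)$ exists, $F'(x)\ge1/C_0$, and $|F'(x)-F'(t_q)|\le C_0|x-t_q|$.

Let $Z_t(x)=\mathbb 1(X_t\le x)-F(x)$ and $\gamma_x(r)=EZ_0(x)Z_r(x)$. With $G$ denoting the Gaussian limit of $G_n$, put
$$\sigma^2(x)=\operatorname{var}G(x)=\sum_{|r|\le m}\gamma_x(r),\qquad D_\nu(x)=-\sum_{r=1}^m r^\nu\gamma_x(r),\quad \nu=1,2.$$
The quantities $D_\nu$ will govern the bias of the bootstrap.

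**Theorem 2.1.** Suppose that (A1) holds. Let $p=F(x)\in(0,1)$ and $\bar p=\min\{p,1-p\}$.

(i) If $1/(12m)\le p\le1/(6m)$, then $\sigma^2(x)\ge1/(24m)$.

(ii) In every case, $\sigma^2(x)\ge\bar p/(2000\,m^3)$.

(iii) If $X_t=f(U_t,\dots,U_{t+m})$ is a block factor of an i.i.d. sequence, then $\sigma^2(x)\ge\bar p/(40m)$.

**Theorem 2.2.** There are $c,C>0$, depending only on $q$, with the following property. For all large $m$, each of the following is satisfied, for $\nu=1,2$, by some process that obeys (A1) and has uniform marginals on $[0,1]$.

(i) $\sup_x\sigma^2(x)\le Cm^{-1}\log m$ and $D_\nu(1/2)\ge c\,m^{\nu+1}(\log m)^{-3}$.

(ii) $\sigma^2(q)\le Cm^{-3}(\log m)^{10}$ and $D_\nu(q)\ge c\,m^{\nu+1}(\log m)^{-10}$.

The first process is a stratified sample on random blocks. By Theorem 2.1(iii), the second cannot be a block factor of comparable range. We obtain it from a one-dependent rounding scheme whose individual errors are large but accumulate very slowly.

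**Lemma 2.1.** Let $K$ be a sufficiently large integer, $\Gamma=200\log K$ and $\omega=8\Gamma^3/K$. To every real sequence $(\theta_j)_{j\in\mathbb Z}$ one can assign a one-dependent sequence $(\xi_j)_{j\in\mathbb Z}$ such that

(i) $\theta_j+\xi_j\in\mathbb Z$ and $|\xi_j|\le3K\sqrt\Gamma$;

(ii) the law of $(\xi_{i+1},\dots,\xi_{i+k})$ is a function of $(\theta_{i+1},\dots,\theta_{i+k})$ alone, the same for all $i$;

(iii) $|E\xi_j|\le CK^{-5}$ with an absolute constant $C$, and $\operatorname{var}(\xi_{i+1}+\dots+\xi_{i+k})\le2K^2+2k\omega^2$.

**Remark 1.**

(i) The proof of Theorem 2.1(ii) borrows the slow twist of Lieb, Schultz and Mattis (1961). It quantifies the known principle that bounded fluctuations of counts force periodic structure; see Aizenman, Goldstein and Lebowitz (2001).

(ii) Finitely dependent processes that are not block factors were constructed by Burton, Goulet and Meester (1993) and Holroyd and Liggett (2016). Our construction is different. We first write down a signed one-dependent measure, and then show that very rare independent replacements make it positive.

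## 3. DEPENDENT WILD BOOTSTRAP WITH A GROWING RANGE

### 3.1. The procedure and its assumptions

Following Doukhan *et al.* (2015), let
$$F_n^*(x)=F_n(x)+\frac1n\sum_{t=1}^n\big(\mathbb 1(X_t\le x)-F_n(x)\big)\varepsilon_t^*.$$
We write $P^*$ and $E^*$ for probability and expectation given the data, and we assume

(A3) $(\varepsilon_t^*)_{t\le n}$ is a centered stationary Gaussian sequence, independent of the data, with autocovariances $A_n(r)$. There are constants $\nu\in\{1,2\}$, $\lambda\in(0,1)$ and $a_0,C_1>0$ such that, with $l=\lceil n^\lambda\rceil$,
$$|1-A_n(r)-a_0(r/l)^\nu|\le C_1(r/l)^{\nu+1},\qquad |A_n(r)|\le C_1e^{-r/l},\qquad 0\le r<n.$$

This covers the three dependent schemes simulated in that paper. The autoregressive and rectangular moving average multipliers have $\nu=1$, and the triangular ones have $\nu=2$.

Let $t_{n,q}=F_n^{-1}(q)$ and $t_{n,q}^*=\inf\{x:F_n^*(x)\ge q\}$. We label the two problems by their variance exponent $d$ from Section 2:
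$$\begin{aligned}
d=1:&\quad R_n=\sup_x|F_n(x)-F(x)|, & R_n^*&=\sup_x|F_n^*(x)-F_n(x)|;\\
d=3:&\quad R_n=|t_{n,q}-t_q|, & R_n^*&=|t_{n,q}^*-t_{n,q}|.
\end{aligned}$$
The class $\mathcal P_1(m)$ consists of all laws satisfying (A1), and $\mathcal P_3(m)$ of those satisfying (A1) and (A2). For fixed $\alpha\in(0,1)$, put
$$c_n^*=\inf\{y:P^*(R_n^*\le y)\ge1-\alpha\},\qquad \Delta_n=\sup_y|P^*(R_n^*\le y)-P(R_n\le y)|.$$

### 3.2. Reduction to sums

For $d=1$, let $\mathcal X$ consist of points $x_i$ with $F(x_i)=i/(2n)$, $0<i<2n$, and let $\kappa_n=n$. For $d=3$, let $\mathcal X=\{t_q\}$ and $\kappa_n=nF'(t_q)$. Write $\|\cdot\|$ for the maximum norm over $\mathcal X$, and define
$$S_n=\sum_{t=1}^nZ_t,\qquad S_n^*=\sum_{t=1}^n\varepsilon_t^*Z_t,\qquad s_n^2=n\max_{x\in\mathcal X}\sigma^2(x),\qquad b_n^2=nm(m/l)^\nu.$$
The next two lemmas hold under (A3), along any sequence of laws in $\mathcal P_d(m)$ with $m\le n^{1/3}$, and for every fixed $0<\delta<\min\{1/10,(1-\lambda)/2\}$. The symbol $O_P$ refers to the joint law of data and multipliers.

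**Lemma 3.1.** We have
$$\begin{aligned}
\kappa_nR_n&=\|S_n\|+O_P(n^{-\delta})\|S_n\|+O_P(mn^{2\delta}),\\
\kappa_nR_n^*&=\|S_n^*\|+O_P(n^{-\delta})(\|S_n\|+\|S_n^*\|)+O_P(mn^{2\delta}).
\end{aligned}$$

The usual moment bounds add absolute values of covariances, which loses the cancellation in Theorem 2.2. The following bounds retain it.

**Lemma 3.2.**

(i) $\|S_n\|=O_P(n^\delta(s_n+m))$. If $m\le l$, then $\|S_n^*\|=O_P(n^\delta(s_n+b_n+m))$.

(ii) If $m\le\min\{l,s_nn^{-3\delta}\}$, then
$$\max_{x,y\in\mathcal X}\big|E^*S_n^*(x)S_n^*(y)-ES_n^*(x)S_n^*(y)\big|=O_P\big(n^{-\delta/3}(s_n^2+b_n^2)\big).$$

### 3.3. The critical exponents

**Theorem 3.1.** Suppose that (A3) holds. Let $d\in\{1,3\}$, $m=\lfloor n^\mu\rfloor$ with $\mu>0$, and
$$\mu_d=\min\Big\{\frac1{d+2},\ \frac{\lambda\nu}{\nu+d+1}\Big\}.$$

(i) If $\mu<\mu_d$, then $E\Delta_n\to0$ and $P(R_n>c_n^*)\to\alpha$, uniformly over $\mathcal P_d(m)$.

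(ii) If $\mu>\mu_d$ and $\mu_d<1/(d+2)$, there is a sequence of laws in $\mathcal P_d(m)$ along which $E\Delta_n\to1$ and $P(R_n>c_n^*)\to0$.

(iii) If $\mu>\mu_d=1/(d+2)$, there is such a sequence along which $E\Delta_n\to1$ and $P(R_n>c_n^*)\to1$.

The barrier $1/(d+2)$ applies to every method.

**Theorem 3.2.** Let $d\in\{1,3\}$ and $m=\lfloor n^\mu\rfloor$ with $\mu>1/(d+2)$. For any, possibly randomized, cdf estimators $\widehat H_n$ based on $X_1,\dots,X_n$,
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_d(m)}\ \sup_y E_P\big|\widehat H_n(y)-P(R_n\le y)\big|\ge\frac12.$$

## 4. APPLICATIONS

Table I restates Theorem 3.1. Here $\gg$ means larger by a positive power of $n$.

Table I. Requirements for uniform consistency, given $l\ll n$

| | Sample size | Tuning, $\nu=1$ | Tuning, $\nu=2$ |
|---|---|---|---|
| Kolmogorov-Smirnov | $n\gg m^3$ | $l\gg m^3$ | $l\gg m^2$ |
| Quantile | $n\gg m^5$ | $l\gg m^5$ | $l\gg m^3$ |

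### 4.1. Quantile intervals

The interval $[t_{n,q}-c_n^*,t_{n,q}+c_n^*]$ has asymptotic coverage $1-\alpha$ uniformly when $\mu<\mu_3$. With $\nu=2$ and $\lambda\ge3/5$, this is the whole range $\mu<1/5$, so the dependent wild bootstrap attains the exponent of Theorem 3.2. The familiar choices $l\asymp n^{1/3}$ for $\nu=1$ and $l\asymp n^{1/5}$ for $\nu=2$ both reach only $\mu<1/15$.

The exponent $1/5$ cannot be seen from block factors. For these, Theorem 2.1(iii) and the proof of Theorem 3.1(i) give uniform consistency for quantiles whenever $\mu<\mu_1$.

### 4.2. Kolmogorov-Smirnov test

For $\mu<\mu_1$, the bootstrap test has asymptotic size $\alpha$ uniformly. With $\nu=2$ and $\lambda\ge2/3$, this holds for all $\mu<1/3$, while for $\mu>1/3$ the worst-case size tends to one. With smaller tuning parameters, Theorem 3.1(ii) gives null processes whose rejection probability tends to zero as soon as $\mu>\mu_1$.

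## 5. PROOFS

Constants $c,C$ do not depend on the process or on $m,n,K$. Let $(\zeta_t)$ be centered, stationary and $m$-dependent with $|\zeta_t|\le2$, and define $\gamma(r)$, $\sigma^2$ and $D_\nu$ for it as in Section 2. Expanding the squares shows that, for finitely supported weights,
$$\operatorname{var}\Big(\sum_tw_t\zeta_t\Big)=\sigma^2\sum_tw_t^2-\sum_{r=1}^m\gamma(r)\sum_t(w_{t+r}-w_t)^2.\tag{5.1}$$
In particular,
$$\operatorname{var}\Big(\sum_{t=1}^k\zeta_t\Big)=k\sigma^2-2\sum_{r=1}^m\min\{r,k\}\gamma(r)=k\sigma^2+O(m^2).\tag{5.2}$$
Inserting the multipliers adds the term $-2\sum_{r=1}^m(k-r)_+(1-A_n(r))\gamma(r)$. Hence, for $m\le l$,
$$E\Big(\sum_{t=1}^k\varepsilon_t^*\zeta_t\Big)^2=k\sigma^2+2a_0kl^{-\nu}D_\nu+O\big(m^2+km(m/l)^{\nu+1}\big).\tag{5.3}$$
Note also that $|D_\nu|\le4m^{\nu+1}$.

*Proof of Theorem 2.1*

Since $\gamma_x(r)\ge-p^2$, we have $\sigma^2(x)\ge p-(2m+1)p^2$, which gives (i).

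For the other parts, we omit $x$. Suppose that $(\Phi_t)$ is stationary, $|\Phi_t|=1$,
$$\Phi_k=\Phi_0\exp\{-2\pi i(kp+\Theta_k)\}$$
with real $\Theta_k$, and that $\Phi_H$ is independent of $\Phi_0$. Put $h=\lceil1/(3\bar p)\rceil\le1/\bar p$. Then $h\bar p\in[1/3,2/3]$, so $|e^{2\pi ihp}-1|^2\ge3$. With $z=E\Phi_0$, we have
$$z(e^{2\pi ihp}-1)=E\Phi_0(e^{-2\pi i\Theta_h}-1),\qquad |z|^2=|E\Phi_H\overline\Phi_0|\ge1-2\pi^2E\Theta_H^2.$$
The first relation gives $3|z|^2\le4\pi^2E\Theta_h^2$. Therefore
$$E\Theta_h^2+E\Theta_H^2\ge1/20.\tag{5.4}$$

(ii) Let $N\ge m$, $H=2N$ and $\Phi_t=\exp\{2\pi i\sum_{j=1}^N(j/N)Z_{t+j}\}$. Because $Z_t+p$ is an integer, the preceding assumptions hold with
$$\Theta_k=\frac1N\sum_{t=0}^{k-1}\sum_{j=1}^NZ_{t+j}=\sum_tw_tZ_t.$$
Here $0\le w_t\le1$, $\sum w_t=k$, and
$$w_t-w_{t-1}=N^{-1}\{\mathbb 1(1\le t\le N)-\mathbb 1(1\le t-k\le N)\}.\tag{5.5}$$
Thus $\sum_t(w_{t+r}-w_t)^2\le2r^2/N$, and (5.1) gives $E\Theta_k^2\le k\sigma^2+m^3/(2N)$. Taking $N=40m^3$ in (5.4), we obtain $(80m^3+h)\sigma^2\ge1/40$.

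(iii) We use Gordin's martingale approximation. Let $\mathcal F_t=\sigma(U_s:s\le t+m)$ and $g_t=\sum_{j=1}^mE(Z_{t+j}\mid\mathcal F_t)$, which is a function of $U_{t+1},\dots,U_{t+m}$. The variables $M_t=Z_t+g_t-g_{t-1}$ are martingale differences with variance $\sigma^2$. Take $\Phi_t=e^{-2\pi ig_t}$, $\Theta_k=M_1+\dots+M_k$ and $H=m$. Then (5.4) reads $(m+h)\sigma^2\ge1/20$. □

*Proof of Lemma 2.1*

Put $\eta=e^{-\Gamma}=K^{-200}$. Sets of indices are finite, and their components are their maximal subintervals.

*Step 1: a signed solution.* Let $\Sigma$ be the tridiagonal matrix on $\mathbb Z$ with diagonal $2K^2+\omega^2$ and off-diagonal $-K^2$. For finitely supported $a$,
$$|a|_\Sigma^2:=\langle a,\Sigma a\rangle=K^2\sum_j(a_{j+1}-a_j)^2+\omega^2\sum_ja_j^2.$$
Telescoping $a_j^2$ from both sides and applying the Cauchy-Schwarz inequality gives
$$\max_ja_j^2\le\Big\{\sum_j(a_{j+1}-a_j)^2\sum_ja_j^2\Big\}^{1/2}\le\frac{|a|_\Sigma^2}{2K\omega}=\frac{|a|_\Sigma^2}{16\Gamma^3}.\tag{5.6}$$
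Consequently, $(\Sigma_I^{-1})_{jj}\le(16\Gamma^3)^{-1}$ for each principal submatrix $\Sigma_I$. Let $\varphi_I$ be the density of $\mathcal N(0,\Sigma_I)$. The conditional variance of a coordinate given the others exceeds one, so
$$\varphi_I(x)\le\varphi_{I\setminus\{j\}}(x).\tag{5.7}$$

Define
$$\psi(z)=\prod_{k\ne0}\frac{\tanh^4(\Gamma(z-2\pi k))}{\tanh^4(2\pi k\Gamma)}.$$
This function is even, real on $\mathbb R$, and analytic for $|\operatorname{Im}z|<\pi/(2\Gamma)$. It equals one at zero and has fourth-order zeros at $2\pi k$, $k\ne0$. Recall that $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$, and that $|\tanh^2w-1|\le\sinh^{-2}|\operatorname{Re}w|$. On the strip $|\operatorname{Im}z|\le\pi/(4\Gamma)$, it follows that
$$|\psi(z)|\le1+\eta,\qquad\text{and}\qquad |\psi(z)-1|\le\eta\ \text{ if }|\operatorname{Re}z|\le\pi.\tag{5.8}$$

Put $Q_\emptyset=\varphi_\emptyset=1$ and
$$Q_I(x)=(2\pi)^{-|I|}\int_{\mathbb R^I}e^{-i\langle v,x\rangle-|v|_\Sigma^2/2}\prod_{j\in I}\psi(v_j)\,dv.$$
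These are real Schwartz functions, and they factorize over the components of $I$. By Poisson summation and the zeros of $\psi$,
$$\sum_{x_j\in\mathbb Z-\theta_j}x_j^kQ_I(x)=\int x_j^kQ_I(x)\,dx_j,\qquad k=0,1,2.\tag{5.9}$$
For $k=0$, the right side is $Q_{I\setminus\{j\}}(x)$.

Let $\epsilon=K^{-14}$ and $h(y)=e^{-|y|/K^2}/\sum_{k\in\mathbb Z}e^{-|y+k|/K^2}$. For $x_j\in\mathbb Z-\theta_j$, define
$$P_I(x)=\sum_{S\subset I}(1-\epsilon)^{|I\setminus S|}Q_{I\setminus S}(x)\prod_{j\in S}\epsilon h(x_j).$$
By (5.9), this family is consistent and has total mass one. It also factorizes over components. Once we show that it is positive, it defines a one-dependent sequence with property (ii).

Fix $x$ and omit it from the notation. Write $\rho_j=\epsilon h(x_j)/(1-\epsilon)$ and $\rho^S=\prod_{j\in S}\rho_j$. Then
$$\rho_j\ge\tfrac13K^{-16}e^{-|x_j|/K^2}.\tag{5.10}$$

*Step 2: a pointwise bound.* We claim that every interval $J$ has a subset $S$ such that $|x_j|\le K^2$ on $J\setminus S$ and
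$$|Q_J-\varphi_J|\le2\eta|J|(1+\eta)^{|J|}\,8^{-|S|}\rho^S\varphi_{J\setminus S}.\tag{5.11}$$

For $a\in\mathbb R^J$, put $\Lambda(a)=\langle a,x\rangle-|a|_\Sigma^2/2$. If $\max|a_j|\le\pi/(4\Gamma)$, we may shift the contour from $v$ to $v-ia$. With $V\sim\mathcal N(0,\Sigma_J^{-1})$, this gives
$$\begin{aligned}|Q_J-\varphi_J|&\le\varphi_J(0)e^{-\Lambda(a)}E\Big|\prod_{j\in J}\psi(V_j-ia_j)-1\Big|\\&\le2\eta|J|(1+\eta)^{|J|}\varphi_J(0)e^{-\Lambda(a)}.\end{aligned}\tag{5.12}$$
Here we telescoped the product and used (5.8) and $P(|V_j|>\pi)\le\eta/3$.

Let $a^S$ maximize $\Lambda$ among the vectors vanishing on $S$. It is the $\Sigma$-orthogonal projection of $\Sigma_J^{-1}x$ on that subspace, and $\varphi_{J\setminus S}=\varphi_{J\setminus S}(0)e^{-\Lambda(a^S)}$. Choose $S$ to minimize $\Lambda(a^S)+\Gamma|S|$.

For $j\notin S$, minimality gives $|a^S-a^{S\cup\{j\}}|_\Sigma^2\le2\Gamma$. By (5.6), $\max|a_j^S|\le\sqrt2/(4\Gamma)$. Hence $|(\Sigma a^S)_j|\le K^2$ for all $j$. Since $x_j=(\Sigma a^S)_j$ outside $S$, the first part of the claim follows.

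For $j\in S$, put $u^j=a^{S\setminus\{j\}}-a^S$. Minimality and the identity $x_j=(\Sigma a^S)_j+(\Sigma u^j)_j$ give
$$|u^j|_\Sigma^2\ge2\Gamma,\qquad |x_j|\le K^2+2K|u^j|_\Sigma.\tag{5.13}$$
The vector $u^j$ is supported strictly between the neighbours of $j$ in $S$. Taking alternate elements of $S$ therefore splits these vectors into two $\Sigma$-orthogonal families, each with disjoint supports. Set
$$a=a^S+\sqrt{\Gamma/2}\sum_{j\in S}u^j/|u^j|_\Sigma.$$
Then $|a-a^S|_\Sigma^2\le\Gamma|S|$, and (5.6) gives $\max|a_j|\le1/(\sqrt2\,\Gamma)<\pi/(4\Gamma)$. By the projection property and (5.13),
$$\Lambda(a)-\Lambda(a^S)\ge\sum_{j\in S}\Big(\sqrt{\Gamma/2}\,|u^j|_\Sigma-\frac\Gamma2\Big)\ge\sum_{j\in S}\Big(\frac\Gamma4+\frac{|x_j|}{K^2}-1\Big).$$
By (5.10), each term of the last sum is at least $\log(8/\rho_j)$. Now (5.12) and (5.7) yield (5.11).

*Step 3: positivity.* Define
$$W(I)=\sum_{S\subset I}\rho^SQ_{I\setminus S},\qquad W_0(I)=\sum_{S\subset I}\rho^S\varphi_{I\setminus S}.$$
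Both factorize over components, and $P_I=(1-\epsilon)^{|I|}W(I)$. Moreover, $\rho^TW_0(I\setminus T)\le W_0(I)$ for $T\subset I$.

Put $\rho_*=K^{-17}$, $N=K^{34}$ and $\tau=1/(20N)$. Given an interval $J$, let $T$ be the union of the set $S$ in (5.11) and every $N$th point of $J$. Outside $S$ we have $\rho_j\ge\rho_*$, so (5.7) implies
$$W_0(J\setminus T)\ge(1+\rho_*)^{|J\setminus T|}\varphi_{J\setminus T}\ge2^{-|T|}(1+\rho_*)^{|J|}\varphi_{J\setminus S}.$$
Also, $8^{-|S|}\rho^S\le(8/\rho_*)^{|J|/N}8^{-|T|}\rho^T$. For large $K$,
$$\frac{(1+\eta)(8/\rho_*)^{1/N}}{1+\rho_*}\le e^{-\rho_*/2},\qquad \sup_{k\ge1}2\eta k^4e^{-k\rho_*/2}\le\tau.$$
Thus (5.11) becomes
$$|Q_J-\varphi_J|\le\tau|J|^{-3}4^{-|T|}\rho^TW_0(J\setminus T)\le\tau|J|^{-3}W_0(J).\tag{5.14}$$

Suppose first that $|I|\le N$. In each term of $W(I)$, write $Q_J=\varphi_J+(Q_J-\varphi_J)$ on every component $J$ and expand. Collect the terms in which the second summand is chosen exactly on the intervals $J_1,\dots,J_k$. If $B$ is the set of their neighbours in $I$, these terms sum to
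$$\rho^B\,W_0\big(I\setminus(B\cup J_1\cup\dots\cup J_k)\big)\prod_i(Q_{J_i}-\varphi_{J_i}).$$
By (5.14), the modulus is at most $W_0(I)\prod_i\tau|J_i|^{-3}$. Since $\sum_{J\subset I}|J|^{-3}\le2N$, with the sum over intervals,
$$|W(I)/W_0(I)-1|\le e^{2N\tau}-1\le1/4.\tag{5.15}$$

We now prove, by an induction of the kind used for the Lovász local lemma (cf. Scott and Sokal, 2005), that
$$W(I)\ge\tfrac12\rho_jW(I\setminus\{j\})>0\qquad\text{for all }j\in I.\tag{5.16}$$
For $|I|\le N$, this follows from (5.15). By factorization, it remains to treat an interval $I$ with $|I|>N$, assuming (5.16) for smaller sets. Let $M=\max_j\rho_jW(I\setminus\{j\})$ be attained at $j$. Decomposing according to the component that contains $j$, we get
$$W(I)=M+\sum_{J\ni j}Q_J\,\rho^{\partial J}\,W\big(I\setminus(J\cup\partial J)\big),$$
where $J$ runs over subintervals of $I$ and $\partial J$ is the set of neighbours of $J$ in $I$.

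For each $J$, use $Q_J\ge-|Q_J-\varphi_J|$ and the first bound in (5.14). The set $J\setminus T$ has at most $|T|+1$ components, all shorter than $N$. So (5.15) gives $W_0(J\setminus T)\le(4/3)^{|T|+1}W(J\setminus T)$. The set $B=T\cup\partial J$ is nonempty and has at most $|T|+2$ points. The induction hypothesis therefore gives $\rho^BW(I\setminus B)\le2^{|T|+1}M$. Hence the term indexed by $J$ is at least $-3\tau|J|^{-3}M$. At most $k$ intervals of length $k$ contain $j$, so $W(I)\ge(1-5\tau)M$. This proves (5.16).

*Step 4: moments and truncation.* By (5.9), the signed measure has mean zero and second moment matrix $\Sigma-\psi''(0)\mathrm{Id}$. Cauchy's estimate gives $|\psi''(0)|\le4\Gamma^2\eta$. The mass function $h$ has second moment $O(K^4)$. Under the laws $P_I$, the means are therefore $O(K^{-10})$ and the second moments are $\Sigma_{ij}+O(K^{-10})$.

A contour shift by $\pm\sqrt\Gamma/K$ shows that $|Q_{\{j\}}(y)|\le\exp(2\Gamma-\sqrt\Gamma|y|/K)$. Hence
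$$E\xi_j^2\,\mathbb 1(|\xi_j|>3K\sqrt\Gamma)=O(K^{-10}).$$
On this event, replace $\xi_j$ by the point of $\mathbb Z-\theta_j$ in $[0,1)$. This preserves one-dependence and (ii), and it gives (i). It changes means by $O(K^{-5})$ and second moments by $O(K^{-4})$. A sum of $k$ consecutive terms then has variance $2K^2+k(\omega^2+O(K^{-4}))$, which proves (iii). □

*Proof of Theorem 2.2*

Let $(U_t)$ and $(U_t')$ be independent i.i.d. sequences, uniform on $[0,1]$, and let $L$ be a large integer. Call $t$ a cut point if $U_t=\max_{|s-t|\le L}U_s$. A block runs from one cut point to the site before the next, so its length exceeds $L$. Call a block short if its length is at most $\bar L=8L\lceil100\log L\rceil$, and long otherwise.

Any $L+1$ consecutive sites contain a cut point with probability $(L+1)/(2L+1)$, and this event depends on at most $4L$ consecutive $U_t$. Using disjoint windows on either side of a site, we see that it lies in a long block with probability at most $2L^{-69}$.

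It suffices to bound $\sigma^2$ and $D_2$. Indeed, summing (5.2) over $k\le m$ gives
$$0\le\tfrac12m(m+1)\sigma^2+(2m+1)D_1-D_2,$$
and the bounds for $D_1$ follow.

(i) Take $L=\lfloor m/(3000\log m)\rfloor$, so that $3\bar L\le m$. If $t$ is the $i$th site of a short block of length $b$, let $X_t$ be $(i-U_t')/b$ or $1-(i-U_t')/b$, according to one fair coin for the block. In long blocks, let $X_t=U_t'$. The process is stationary and $m$-dependent. The position of a site within its block is uniform given the length, so $X_t$ is uniform.

Given the cut points, the sums of $Z_t(x)$ over short blocks are independent, centered and bounded by one. For $k=L^4$, therefore,
$$\operatorname{var}\Big(\sum_{t=1}^kZ_t(x)\Big)\le8\bar L^2+2k/L+2k^3L^{-69}.$$
By (5.2), $\sigma^2(x)\le C/L$.

At $x=1/2$, the $Z_t$ are conditionally centered. Distinct sites are conditionally uncorrelated, except that positions $i\ne j$ of one short block have covariance $e_ie_j/4$, where $e_i=\operatorname{sgn}(i-(b+1)/2)$. Let $b$ now be the length of the block containing $0$. Since $\sum e_i=0$ and $\sum ie_i=\lfloor b^2/4\rfloor$,
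$$D_2(1/2)=-\frac18E\Big[\frac1b\sum_{i,j}(i-j)^2e_ie_j;\ b\le\bar L\Big]=\frac14E\Big[\frac{\lfloor b^2/4\rfloor^2}{b};\ b\le\bar L\Big]\ge cL^3.$$

(ii) Put $L=\lceil3K\sqrt\Gamma/\min\{q,1-q\}\rceil$, where $K$ is the largest integer for which $3\bar L\le m$. Then $K\asymp m(\log m)^{-3/2}$ and
$$\omega^2/L\asymp m^{-3}(\log m)^{10}.$$
Given the blocks $B_j$, apply Lemma 2.1 with $\theta_j=q|B_j|$. The integer $\theta_j+\xi_j$ lies between $0$ and $|B_j|$. Let $Y_t=1$ on the first $\theta_j+\xi_j$ sites of each short block, and $Y_t=0$ elsewhere. By Lemma 2.1(ii), $(Y_t)$ is stationary.

The short blocks meeting $(-\infty,0]$ and those meeting $(3\bar L,\infty)$ are separated by at least one other block. Thus $(Y_t)_{t\le0}$ and $(Y_t)_{t>3\bar L}$ are independent given $(U_t)$. By one-dependence and Lemma 2.1(ii), their conditional laws depend only on the positions of those short blocks. These are determined by $(U_t)_{t\le\bar L+L}$ and $(U_t)_{t>2\bar L-L}$ respectively, which are independent. Hence $(Y_t)$ is $m$-dependent.

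For $k=K^5L$, at most $K^5$ blocks lie in $[1,k]$. By Lemma 2.1(iii),
$$E\Big(\sum_{t=1}^kY_t-kq\Big)^2\le8\bar L^2+2(2K^2+2\omega^2K^5+C)+2k^3L^{-69}\le Ck\omega^2/L.$$
Since $k\omega^2/L\ge K^3$, both the long-run variance of $(Y_t)$, by (5.2), and $|EY_0-q|$ are $O(\omega^2/L)$.

If $EY_0>q$, multiply the $Y_t$ by independent Bernoulli variables with mean $q/EY_0$. If $EY_0<q$, treat $1-Y_t$ analogously. The mean becomes $q$, and the long-run variance increases by at most $|EY_0-q|$. Finally, put $X_t=qU_t'$ if $Y_t=1$ and $X_t=q+(1-q)U_t'$ otherwise. This gives uniform marginals and the bound on $\sigma^2=\sigma^2(q)$.

To bound $D_2$, return to the proof of Theorem 2.1(ii) with $N=\lfloor1/(80\sigma^2)\rfloor\ge cm^3(\log m)^{-10}$. The triangle inequality gives $E\Theta_h^2\le3h^2m/N$. For $k=2N$ and $r\le m$, (5.5) gives $\sum_t(w_{t+r}-w_t)^2=2r^2/N+O(r^3/N^2)$. By (5.1) and (5.4),
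$$\frac1{20}\le2N\sigma^2+\frac{2D_2}N+O\Big(\frac mN+\frac{m^4}{N^2}\Big).$$
Hence $D_2\ge N/100$ for large $m$. □

*Proof of Lemma 3.1*

Both $F_n$ and $F_n^*$ have the form $F^w(x)=n^{-1}\sum w_t\mathbb 1(X_t\le x)$ with $\sum w_t=n$. The weights are $1$ and $1+\varepsilon_t^*-\bar\varepsilon^*$ respectively, where $\bar\varepsilon^*$ is the mean of the multipliers. We have $\bar\varepsilon^*=O_P(\sqrt{l/n})=O_P(n^{-\delta})$, and $\max|w_t|\le\log n$ with probability tending to one. Put $M^w=n(F^w-F)=\sum w_tZ_t$.

Fix weights bounded by $W\ge1$ and an interval $A$ with $P(X_0\in A)=p$. Hölder's inequality over the residue classes modulo $m+1$ gives
$$E\exp\Big\{\theta\sum_tw_t(\mathbb 1(X_t\in A)-p)\Big\}\le\exp\{(m+1)\theta^2W^2np\}$$
if $|\theta|(m+1)W\le1$. For $0<\tau\le1$, take $\theta=\pm\tau/((m+1)W^2)$. Then, except with probability $2n^{-2}$,
$$\Big|\sum_tw_t(\mathbb 1(X_t\in A)-p)\Big|\le\tau np+2(m+1)W^2\tau^{-1}\log n.\tag{5.17}$$

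With unit weights and $\tau=1$, this shows that all cells of the grid $(x_i)$ contain $O(m\log n)$ observations, with probability tending to one. Thus $M^w$ oscillates by $O(m\log^2n)$ on each cell. Since $n(F_n^*-F_n)=S_n^*-\bar\varepsilon^*S_n$, the case $d=1$ follows.

For $d=3$, apply (5.17) with $\tau=n^{-\delta}$ to the intervals between $t_q$ and the same grid points. With $u(x)=n(F(x)-q)$, we obtain, with probability tending to one,
$$|M^w(x)-M^w(t_q)|\le n^{-\delta}|u(x)|+mn^{2\delta}\qquad\text{for all }x.$$
Let $t^w=\inf\{x:F^w(x)\ge q\}$. The function $u+M^w$ is nonnegative at $t^w$ and negative to its left, whether or not $F^w$ is monotone. Since $u$ is continuous,
$$|u(t^w)+M^w(t_q)|\le n^{-\delta}|u(t^w)|+mn^{2\delta}.$$
Now $M^w(t_q)=O_P(\sqrt{nm}\log n)$, so $u(t^w)=O_P(n^{1-\delta})$. By (A2), $u(t^w)=\kappa_n(t^w-t_q)(1+O_P(n^{-\delta}))$. Unit weights give the first assertion, and subtracting the two expansions gives the second. □

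*Proof of Lemma 3.2*

We begin with a version of the Ottaviani and Hoffmann-Jørgensen arguments. Let $(\zeta_t)_{t\in J}$ be centered and $m$-dependent, not necessarily stationary. Suppose that $m|\zeta_t|\le B$ and that all sums over subintervals have variance at most $B^2$. We claim that
$$\Big\|\sum_{t\in J}\zeta_t\Big\|_{L_k}\le C_kB\qquad\text{for every }k.\tag{5.18}$$

Let $\Psi(y)$ be the largest probability that such a sum exceeds $y$ in modulus. Then $\Psi(2B)\le1/4$. In a given subinterval, let $\tau$ be the first time a partial sum exceeds $5B$ in modulus. The event $\{\tau=t\}$ is independent of the terms after $t+m$, and the $m$ terms in between contribute at most $B$. Hence $\frac34P(\tau<\infty)\le\Psi(2B)\le\frac14$. The partial sum at $\tau$ is at most $6B$ in modulus, so the same independence gives $\Psi(y+7B)\le\Psi(y)/3$. This proves (5.18).

Now take $\zeta_t=Z_t(x)\pm Z_t(y)$ with $x,y\in\mathcal X$. Its long-run variance is at most $4s_n^2/n$. By (5.2) and (5.18),
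$$\Big\|\sum_{t\in J}\zeta_t\Big\|_{L_k}\le C_k\big(s_n\sqrt{|J|/n}+m\big).\tag{5.19}$$

Next apply (5.18) to $\varepsilon_t^*\zeta_t$, given the multipliers. Each conditional variance is a nonnegative Gaussian quadratic form. Its $L_k$ norm is therefore at most $C_k$ times its mean, which is given by (5.3). Since $k$ is arbitrary, a maximum over polynomially many variables costs only a factor $n^{o(1)}$. For $m\le l$, we obtain
$$\Big\|\sum_{t\in J}\varepsilon_t^*\zeta_t\Big\|_{L_k}\le n^{o(1)}\big((s_n+b_n)\sqrt{|J|/n}+m\big).\tag{5.20}$$
Part (i) follows from (5.19) and (5.20).

For (ii), divide $\{1,\dots,n\}$ into $r=\lceil n^\delta\rceil$ consecutive intervals $J_i$ whose lengths differ by at most one. Put $v(J)=E^*(\sum_{t\in J}\varepsilon_t^*\zeta_t)^2$. For large $n$ the lengths exceed $ln^\delta$, so the decay in (A3) gives
$$v(\{1,\dots,n\})=\sum_{i<r}v(J_i\cup J_{i+1})-\sum_{1<i<r}v(J_i)+o(1).$$
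In each sum, the terms are two-dependent. By (5.20) and Jensen's inequality, their $L_k$ norms are at most $n^{-\delta+o(1)}(s_n^2+b_n^2)$. The Marcinkiewicz-Zygmund inequality, applied to the residue classes modulo three, bounds the centered sums in $L_k$ by $n^{-\delta/2+o(1)}(s_n^2+b_n^2)$. Polarization and a union bound with large $k$ complete the proof. □

*Proof of Theorem 3.1(i) and (ii)*

(i) Consider an arbitrary sequence of laws in $\mathcal P_d(m)$. Theorem 2.1 gives $s_n^2\ge cnm^{-d}$. Since $\mu<\mu_d$, we have, for small $\delta$ and large $n$,
$$m\le l,\qquad m\le s_nn^{-3\delta},\qquad b_n\le s_nn^{-\delta}.$$
Let $\widetilde G=(\sqrt n\,G(x)/s_n)_{x\in\mathcal X}$, whose largest variance is one. Let $H$ be the cdf of $\|\widetilde G\|$, and put $h_n=n^{-\delta/10}$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) implies the following. For $k$ centered, jointly Gaussian variables with standard deviations at least $s$, the largest modulus lies in a given interval of length $h$ with probability at most $Ch\sqrt{\log(2k)}/s$. We deduce that
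$$\sup_y\{H(y+h_n)-H(y)\}\to0.\tag{5.21}$$
For $y\le\sqrt{h_n}$, use a coordinate of variance one. For larger $y$, the coordinates with standard deviation below $\sqrt{h_n}/\log n$ all stay below $y$ with probability tending to one. Nazarov's inequality applies to the others.

Delete the last $m$ indices from each interval $J_i$ of the preceding proof, and let $V_i$ be the sum of $Z_t/s_n$ over the remaining ones. These vectors are independent, and $\|S_n/s_n-\sum V_i\|\le2n^{-2\delta}$. By (5.2) and polarization, the covariances of $\sum V_i$ and $\widetilde G$ differ by $O(n^{-\delta})$. By (5.19), $E\|V_i\|^3\le n^{-3\delta/2+o(1)}$, and the same bound holds for Gaussian vectors with the same covariances. Finally, $S_n^*/s_n$ is conditionally Gaussian. By (5.3) and Lemma 3.2(ii), its conditional covariances differ from those of $\widetilde G$ by $O_P(n^{-\delta/3})$.

Smoothing the maximum as in Chernozhukov, Chetverikov and Kato (2013) gives functions $f_y$ with
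$$\mathbb 1(\|z\|\le y)\le f_y(z)\le\mathbb 1(\|z\|\le y+2h_n),$$
whose partial derivatives of order $k\le3$ have absolute sum at most $Ch_n^{-k}(\log n)^{k-1}$. Lindeberg's replacement of the $V_i$ by Gaussian vectors changes $Ef_y$ by at most $h_n^{-3}n^{-\delta/2+o(1)}$. Gaussian interpolation bounds the effect of the covariance differences by $O_P(h_n^{-2}n^{-\delta/3}\log n)$. Both tend to zero.

By (5.21), the cdf of $\|S_n\|/s_n$ and the conditional cdf of $\|S_n^*\|/s_n$ are therefore uniformly within $o_P(1)$ of $H$. Lemma 3.2(i), used with $\delta/2$, shows that the remainders in Lemma 3.1 are $o_P(h_ns_n)$. So the same approximation holds for $\kappa_nR_n/s_n$ and $\kappa_nR_n^*/s_n$. Thus $E\Delta_n\to0$. Since $H$ is continuous, $H(\kappa_nc_n^*/s_n)\to1-\alpha$ in probability, and $P(R_n>c_n^*)\to\alpha$.

(ii) The classes increase with $m$, so we may decrease $\mu$ and assume $\mu_d<\mu<\min\{\lambda,1/(d+2)\}$. For $d=1$, take the process of Theorem 2.2(i) and $x=1/2$. For $d=3$, take that of Theorem 2.2(ii) and $x=q$. Then $s_n^2=n^{1+o(1)}m^{-d}$ and, for small $\delta$,
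$$m\le s_nn^{-3\delta},\qquad s_n\le b_nn^{-3\delta}.$$

By (5.3) and the lower bound on $D_\nu$, we have $ES_n^*(x)^2\ge cb_n^2(\log n)^{-10}$. By Lemma 3.2(ii), the conditional variance is at least half as large, with probability tending to one. Since $S_n^*(x)$ is conditionally Gaussian, $P(\|S_n^*\|\ge b_nn^{-\delta})\to1$. Lemmas 3.1 and 3.2(i) now give
$$\kappa_nR_n=O_P(b_nn^{-2\delta}),\qquad P\big(\kappa_nR_n^*\ge b_nn^{-\delta}/2\big)\to1.$$
Both assertions follow. □

*Proof of Theorem 3.2 and Theorem 3.1(iii)*

We combine Theorem 2.2 with a rare contamination, in the spirit of Bahadur and Savage (1956). Let $k=\lfloor n^{1/(d+2)}\rfloor$, and let $P_0$ be the law of the process used in the preceding proof, with range $k$ in place of $m$. Then $s_n\le kn^{o(1)}$. Choose $\delta$ so small that $k'=\lfloor kn^{5\delta}\rfloor\le\min\{m,\sqrt n\}$. The first assertions of Lemmas 3.1 and 3.2 do not involve the multipliers, and they give $nR_n=O_P(kn^{2\delta})$ under $P_0$.

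Mark the integers independently with probability $n^{-1-\delta}$. Replace $X_t$ by $X_t-1$ whenever one of $t-k'+1,\dots,t$ is marked, and call the resulting law $P_1$. A given observation is changed with probability $p_n\sim kn^{4\delta-1}$. The new cdf is continuous and equals $p_n+(1-p_n)x$ on $[0,1]$. Hence $P_0,P_1\in\mathcal P_d(m)$ for large $n$.

The two marginal cdfs differ by $p_n$ at zero, and their $q$-quantiles differ by at least $(1-q)p_n$. However, the two samples coincide with probability at least $1-2n^{-\delta}$. For $y_n=kn^{3\delta-1}$, it follows that
$$P_0(R_n\le y_n)\to1,\qquad P_1(R_n\le y_n)\to0,$$
whereas $E_{P_0}\widehat H_n(y_n)-E_{P_1}\widehat H_n(y_n)\to0$. The two risks at $y_n$ therefore sum to at least $1-o(1)$. This proves Theorem 3.2.

In the situation of Theorem 3.1(iii), we also have $k\le l$ and $nk(k/l)^\nu=O(k^2)$. Lemmas 3.1 and 3.2(i) give $nR_n^*=O_P(kn^{2\delta})$ under $P_0$, and hence under $P_1$ by the coupling. Under $P_1$, therefore, $P^*(R_n^*\le y_n)\to1$ in probability, while $P_1(R_n\le y_n)\to0$. Both assertions follow. □
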